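\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Pb}{\bar P}
\newcommand{\Pc}{P_\circ}
\newcommand{\hP}{\widehat P}
\newcommand{\hq}{\widehat q}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hv}{\widehat v}
\newcommand{\kb}{\bar k}
\newcommand{\pio}{\mathring\pi}
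\newcommand{\qo}{\mathring q}
\newcommand{\muo}{\mathring\mu}
\newcommand{\ko}{\mathring k}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Horizon-Free Minimax Optimal Regret Bound\\ for Adversarial MDPs under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic tabular Markov decision processes (MDPs) with an unknown stationary transition kernel in which the total absolute loss of every trajectory is at most one.
With $S$ states, $A$ actions, and $T$ episodes, the stochastic version of this problem admits regret $\widetilde O(\sqrt{SAT})$ for large $T$, where the horizon $H$ appears only in logarithms.
For adversarial losses, however, the known bounds under bandit feedback are polynomial in $H$, and the known horizon-free bound needs both full information and a loss of at most $1/H$ in every step.
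We give an algorithm for adversarial losses and bandit feedback whose expected regret is $O(\sqrt{SAT}\log(SAHT))+\mathrm{poly}(S,A,\log(HT))$.
The leading term is within one logarithmic factor of the lower bound for contextual bandits.
Following Li and Tsuchiya, we add temporal-difference errors to the loss of an online learner over occupancy measures.
Three changes make this idea horizon-free.
We regularize all $H$ copies of a state-action pair jointly, we deliver weighted value functions rather than losses over later episodes, and we truncate trajectories at random so that transition errors do not compound.
\end{abstract}

\section{Introduction}
Whether a long horizon makes reinforcement learning statistically harder is a basic question about Markov decision processes (MDPs).
\citet{jiang2018} posed it under the normalization that the total reward of an episode is at most one, which removes the trivial effect of scale and allows the reward to be concentrated on a few steps.
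For stochastic rewards and a stationary transition kernel, the answer is no.
With $S$ states, $A$ actions, horizon $H$, and $T$ episodes, \citet{zhang2021} obtain regret $\widetilde O(\sqrt{SAT}+S^2A)$, whose leading term is that of a contextual bandit.
Bounds that depend on $H$ only polylogarithmically are called \emph{horizon-free}.

Much less is known when an adversary changes the losses between episodes.
\citet{li2026} and \citet{zhang2026} recently found the minimax regret of \emph{layered} adversarial MDPs with unknown transitions and bandit feedback.
A stationary MDP becomes layered only after each state is copied $H$ times.
Hence their leading term is $\sqrt{HSAT}$ even if every loss is at most $1/H$, and it is $H^{3/2}\sqrt{SAT}$ if only the total loss is bounded.

\citet{ji2024} asked whether horizon-free guarantees extend to adversarial MDPs, and proved one for linear mixture MDPs.
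Their learner observes the whole reward function after each episode, each reward is at most $1/H$, and the bound is $\widetilde O(S^2A\sqrt T)$ in the tabular case.
The adversarial counterpart of the stochastic result has thus remained open.
\begin{center}
\emph{With unknown transitions, bandit feedback, and bounded total loss,\\ is an adversarial MDP as easy to learn as a contextual bandit?}
\end{center}

\begin{table}[t]
\centering\small
\caption{Leading regret terms for tabular MDPs with an unknown stationary kernel, without logarithmic factors. Bounds for layered MDPs are applied with $HS$ states and rescaled. The per-step condition is a special case of the total condition.}
\label{tab:comparison}
\begin{tabular}{@{}lcccc@{}}
\toprule
Reference & Losses & Feedback & Scale & Regret\\
\midrule
\citet{zhang2021} & Stochastic & Bandit & Total $1$ & $\sqrt{SAT}$\\
\citet{ji2024} & Adversarial & Full & Per step $1/H$ & $S^2A\sqrt T$\\
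\citet{jin2020} & Adversarial & Bandit & Per step $1/H$ & $HS\sqrt{AT}$\\
\citet{li2026,zhang2026} & Adversarial & Bandit & Per step $1/H$ & $\sqrt{HSAT}$\\
\midrule
\textbf{This work} & Adversarial & Bandit & Total $1$ & $\sqrt{SAT}$\\
\midrule
Lower bound (Section~\ref{sec:prelim}) & Stochastic & Bandit & Total $1$ & $\sqrt{SAT}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions of this paper}
We show that it is, once $T$ exceeds a polynomial in $S$, $A$, and $\log H$.
The expected regret of our algorithm satisfies
\[
\Reg_T\lesssim\sqrt{SAT}\log(SAHT)+\mathrm{poly}(S,A,\log(HT)).
\]
To our knowledge, this is the first horizon-free bound for adversarial MDPs with unknown transitions and bandit feedback.
It also improves the leading term known under full information (Table~\ref{tab:comparison}).
Losses may have either sign, so rewards are covered as well.

Our starting point is the idea of \citet{li2026} to let the online learner choose the transition kernel along with the policy, and to charge it for a wrong kernel through temporal-difference (TD) errors.
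Their analysis pays for the horizon in three places, and we need a new ingredient for each.

The first is the regularizer, which has a logarithmic barrier for every step and every state-action pair.
We use a single term for all $H$ copies of a pair.
Its range is logarithmic, and its curvature is enough to bound the effect of the TD errors by the variance of the total loss.

The second is the gradual delivery of observed losses, which relies on likelihood ratios between policies over $H$ steps.
Our regularizer does not control these ratios.
We instead deliver value functions weighted by the square root of the occupancy measure.
This only requires consecutive occupancy measures to be close in Hellinger distance.

The third is the error of the estimated kernel, which compounds over $H$ steps.
We cut each trajectory at random, at a rate inversely proportional to the number of samples of the current pair.
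The accumulated error is then controlled by the probability of a cut, however long the trajectory is.
A short warm-up creates enough negative regret to pay for the cuts of the comparator, after which the estimated kernel is never changed.

\section{Related work}
\citet{wang2020} gave the first sample complexity bound polylogarithmic in $H$, and \citet{zhang2021} obtained the optimal leading regret term.
\citet{li2021} and \citet{zhang2022} removed the factor $\log H$ at the price of a worse dependence on $S$ and $A$.
All of these assume a fixed reward distribution.
Stationary kernels with adversarial losses also appear in stochastic shortest path problems \citep{chenwei2021,chenluo2021}, where the bounds are polynomial in the diameter or the hitting time.

Online learning over occupancy measures goes back to \citet{zimin2013}, and \citet{jin2020} obtained $\sqrt T$ regret with unknown transitions and bandit feedback.
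\citet{kulkarni2026} reached the optimal dependence on $S$ by evaluating a policy from later episodes, and \citet{levy2026} did so without a transition model.
We take TD errors in the loss, gradual delivery, and active edges from \citet{li2026}.
\citet{zhang2026} also corrects both the occupancy error and the loss estimate up to second order, using blocks of episodes with a fixed policy.

Our other tools have precedents too.
\citet{chenwei2021} place a logarithmic barrier on occupancies summed over steps.
Regularization at two levels, between groups and within them, is used for feedback graphs by \citet{lee2020} and \citet{erez2021}.
Stopping at poorly known pairs is rewarded in R-max \citep{brafman2002} and penalized in offline reinforcement learning \citep{kidambi2020}, and \citet{levy2026} use survival weights that act as random stopping.
Offsetting the comparator's bias with a bonus follows \citet{luo2021}.

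\section{Preliminaries}\label{sec:prelim}
The notation $f\lesssim g$ means that $f\le Cg$ for a universal constant $C$.
For vectors $p$ and $f$ on the same finite set, we write $p\cdot f$ or $\ip{p,f}$ for $\sum_op(o)f(o)$.

\paragraph{Episodic tabular MDPs.}
There are $S$ states, $A\ge2$ actions, and $X=SA$ state-action pairs, which we denote by $x$ or $y$.
The state space is $\calS$.
An episode starts at a fixed state $s_0$.
At step $h=0,\ldots,H-1$, the learner draws $a_h\sim\pi_h(\cdot\mid s_h)$ and moves to $s_{h+1}\sim P(\cdot\mid x_h)$, where $x_h=(s_h,a_h)$.
The policy $\pi$ may depend on $h$, while the unknown kernel $P$ does not.
We abbreviate $P(\cdot\mid x)$ to $P(x)$.
A sequence $(x_0,\ldots,x_j)$ with $j<H$ is \emph{feasible} under a kernel if some policy generates it with positive probability.

Before the interaction, an adversary fixes real functions $\ell_1,\ldots,\ell_T$ on the pairs such that
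\begin{equation}\label{eq:total}
\sum_h|\ell_t(x_h)|\le1\qquad\text{for every $t$ and every sequence that is feasible under $P$.}
\end{equation}
In episode $t$, the learner follows a policy $\pi_t$ and observes its states $s_0,\ldots,s_H$, its actions, and the losses $\ell_t(x_h)$.
Let $V^\pi(\ell)$ be the expectation of $\sum_h\ell(x_h)$ under $\pi$, and let $\pio$ minimize $\sum_tV^\pi(\ell_t)$.
The expected regret is
\[
\Reg_T=\E\sum_{t=1}^Tr_t,\qquad r_t=V^{\pi_t}(\ell_t)-V^{\pio}(\ell_t).
\]

\paragraph{Lower bounds.}
Let $S\ge3$ and $H\ge2$.
Suppose that $s_0$ leads to one of $S-2$ states uniformly at random, each of which carries an $A$-armed Bernoulli bandit and then leads to an absorbing state with no loss.
This is a contextual bandit, and the lower bound of \citet{auer2002}, applied to each context, gives the standard bound $\Omega(\sqrt{SAT})$ for $T\ge SA$.

The losses cannot be allowed to depend on $h$.
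Otherwise, take one state and two actions, and in episode $t$ place independent fair bits at step $t\bmod H$ only.
This creates $H$ separate prediction problems and forces regret $\Omega(\sqrt{HT})$ for $T\ge H$.

\section{Algorithm}\label{sec:algorithm}
Algorithm~\ref{alg:main} runs in epochs.
Each epoch fixes an estimate of the kernel (Section~\ref{sec:cut}) and runs online mirror descent (OMD) from scratch (Section~\ref{sec:omd}) on the losses built in Sections~\ref{sec:delivery} and~\ref{sec:loss}.
For a sufficiently large universal constant $c_0$, the parameters are
\begin{equation}\label{eq:parameters}
\begin{gathered}
\iota=\log(8XHT),\qquad z=\lceil c_0X^2\iota^2\rceil,\qquad T_0=\lceil T/z\rceil,\qquad L=z^6,\\
B=z^{-3}\sqrt T,\qquad\theta=z^4/\sqrt T,\qquad\gamma=z^{-24}/\sqrt T.
\end{gathered}
\end{equation}
We assume $T\ge z^{150}$.
For smaller $T$ the learner plays any policy, and its regret is covered by the additive term.

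\begin{algorithm}[t]
\caption{Horizon-free OMD with gradual delivery of value functions}\label{alg:main}
\DontPrintSemicolon
\While{episodes remain}{
Start an epoch. Set $(\lambda,T')=(-z^2,T_0)$ if fewer than $T_0$ episodes have been played (\emph{warm-up epoch}), and $(\lambda,T')=(5,T)$ otherwise (\emph{final epoch}).\;
From all earlier trajectories, compute $\xi,\Pb,\kappa,U,\calQ$, and $\Psi$.\;
Set $\eta=\sqrt{X/T'}$ and $\hq_1\in\arg\min_{q\in\calQ}\Psi(q)$.\;
\For{$t=1,2,\ldots$, \textup{counted from the start of the epoch, while episodes remain}}{
Execute the policy $\pi_t$ of $\hq_t$ and truncate its trajectory.\;
Compute $\hv_t$ and $G_t$ by \eqref{eq:delivery}, $W_t$ by \eqref{eq:W}, $Z_t$ by \eqref{eq:Z}, and $g_t$ by \eqref{eq:g}.\;
Compute $\hq_{t+1}\in\arg\min_{q\in\calQ}\{\eta g_t(q)+D_\Psi(q,\hq_t)\}$.\;
End a warm-up epoch if $T_0$ episodes have been played in total, or if the untruncated trajectories of this epoch have visited some $x$ at least $\max\{n(x),1\}$ times.\;
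}}
\end{algorithm}

\subsection{Active edges and random truncation}\label{sec:cut}
Let $n(x)$ and $n(x,s')$ count the visits and transitions before the current epoch.
The edge $(x,s')$ is \emph{active} if $n(x,s')\ge B$.
Set $\xi(x)=B/n(x)$ if $n(x)\ge2B$, and $\xi(x)=1$ otherwise.

At each step $h$, the learner tosses a coin that shows heads with probability $\xi(x_h)$.
The trajectory is \emph{cut} at the first step at which the coin shows heads or the edge $(x_h,s_{h+1})$ is inactive.
The \emph{outcome} $o_h$ of that step is a new symbol $\bot$, and the outcome of each earlier step is $o_h=s_{h+1}$.
The \emph{truncated trajectory} consists of the steps up to and including the cut, or of all steps if there is no cut.
The learner still finishes the episode, but the remaining steps only enter the counts.

Truncated trajectories follow the kernel
\[
\Pc(s'\mid x)=(1-\xi(x))P(s'\mid x)\ind\{(x,s')\text{ is active}\},
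\]
with the remaining mass on $\bot$.
Define $\Pb$ in the same way from the empirical kernel $n(x,s')/n(x)$, with $\Pb(\bot\mid x)=1$ if $\xi(x)=1$.
Let $\calO(x)$ be the support of $\Pb(x)$, which also contains that of $\Pc(x)$, and let $\kappa(x)=\Pb(\bot\mid x)$.
By construction,
\begin{equation}\label{eq:entries}
\xi(x)\le\kappa(x)\le(S+1)\xi(x),\qquad\Pb(o\mid x)\ge\xi(x)/2\quad\text{for }o\in\calO(x).
\end{equation}

For a function $f$ on $\calO(x)$, let $\|f\|_x$ be its standard deviation under $\Pb(x)$.
For a vector $p$ on $\calO(x)$ with zero sum, let $\|p\|_{x,*}^2=\sum_op(o)^2/\Pb(o\mid x)$.
Then $|p\cdot f|\le\|p\|_{x,*}\|f\|_x$.
A distribution $P'(x)$ on $\calO(x)$ is \emph{plausible} if
\[
\|P'(x)-\Pb(x)\|_{x,*}^2\le\theta\xi(x).
\]
By \eqref{eq:entries}, plausibility implies
\begin{equation}\label{eq:relative}
|P'(o\mid x)/\Pb(o\mid x)-1|\le\sqrt{2\theta}\le0.1\qquad\text{for }o\in\calO(x).
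\end{equation}
An epoch is \emph{good} if $\Pc(x)$ is plausible for every $x$.

Let $\calI$ be the set of $(h,x)$ that occur in a sequence feasible under $\Pb$.
Within an epoch we keep only these indices and the pairs that occur in them.
Let $U(x)$ be the smaller of $1/\xi(x)$ and the largest number of occurrences of $x$ in such a sequence; it can be computed by dynamic programming.
Active edges have been observed, so these sequences are feasible under $P$, and \eqref{eq:total} gives
\begin{equation}\label{eq:U}
U(x)|\ell_t(x)|\le1.
\end{equation}

\subsection{Mirror descent over occupancy measures}\label{sec:omd}
The domain $\calQ$ consists of the occupancy measures $q=(q_h(x,o))$ of truncated trajectories under all policies and all plausible kernels, where the kernel may depend on $h$.
It is described by flow equations and second-order cone constraints, and is convex and compact.
We write
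\[
q_h(x)=\sum_oq_h(x,o),\quad P^q_h(x)=\frac{q_h(x,\cdot)}{q_h(x)},\quad\mu^q(x)=\sum_hq_h(x),\quad k(q)=\ip{\mu^q,\kappa},
\]
with $P_h^q(x)=\Pb(x)$ if $q_h(x)=0$.
By \eqref{eq:relative}, the probability of a cut under $q$ lies between $0.9k(q)$ and $1.1k(q)$.
With $\alpha=1-1/\iota$, the regularizer is
\begin{equation}\label{eq:Psi}
\Psi(q)=-\sum_x\log\Big((\gamma U(x))^\alpha+\sum_hq_h(x)^\alpha\Big)+\frac1\theta\sum_{h,x}q_h(x)\|P^q_h(x)-\Pb(x)\|_{x,*}^2,
\end{equation}
and $D_\Psi$ is its Bregman divergence.
The first part behaves like a logarithmic barrier in the expected number of visits to $x$, and like an entropy in their timing.
The second part makes the kernel move slowly.
Each update is a convex program with $O(HS^2A)$ variables, which we assume is solved exactly.

The policy of $\hq_t$ is $\pi_{t,h}(a\mid s)\propto\hq_{t,h}(s,a)$, and it is uniform outside $\calI$.
We set $\hP_{t,h}=P_h^{\hq_t}$, $\hmu_t=\mu^{\hq_t}$, $k_t=k(\hq_t)$, and
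\[
\kb_t=k_t+T^{-1/2},\qquad m_t(x)=\hmu_t(x)+\gamma U(x),\qquad M_t(x)=\hmu_t(x)+\gamma/\xi(x)\ge m_t(x).
\]

\subsection{Gradual delivery of value functions}\label{sec:delivery}
Let $N_t(x)$ and $N_t(x,o)$ count the visits and outcomes in the truncated trajectory of episode $t$.
The observed loss at $x$ is $Y_t(x)=N_t(x)\ell_t(x)$, so $\sum_x|Y_t(x)|\le1$.
Let $\calF_t$ be the history before episode $t$, let $\E_t$ be the expectation given $\calF_t$, and let $\mu_t(x)=\E_t[N_t(x)]$.
The error that we need to cancel is
\[
\Delta_t(y)=(\mu_t(y)-\hmu_t(y))\ell_t(y).
\]

Let $V_{t,h}^y(s)$ be the expected number of visits to $y$ from step $h$ on, starting at $s$, under $\hP_t$ and $\pi_t$.
It is zero for $s=\bot$ and for $h=H$.
Define arrays whose entries are vectors on $\calO(x)$ by
\[
v_t^y(h,x)=\sqrt{\hq_{t,h}(x)}\,V_{t,h+1}^y,\qquad e_t(h,x)=\sqrt{\hq_{t,h}(x)}\,(\Pc(x)-\hP_{t,h}(x)).
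\]
For such arrays, let $\ip{e,v}=\sum_{h,x}e(h,x)\cdot v(h,x)$, $\|v\|^2=\sum_{h,x}\|v(h,x)\|_x^2$, and $\|e\|_*^2=\sum_{h,x}\|e(h,x)\|_{x,*}^2$.
Lemma~\ref{lem:linear} shows that $\Delta_t(y)$ equals $\ip{e_t,\ell_t(y)v_t^y}$ up to second order.

We estimate $\ell_t(y)v_t^y$ by $\hv_t^y$ and deliver the estimate in equal parts over the next $L$ episodes:
\begin{equation}\label{eq:delivery}
\hv_t^y=\frac{Y_t(y)}{\hmu_t(y)+U(y)/L}\,v_t^y,\qquad G_t^y=\frac1L\sum_{u=t-L}^{t-1}\hv_u^y,
\end{equation}
where $\hv_u^y=0$ for $u\le0$.
Averaging reduces the noise of the loss estimates to a constant.
The delay is harmless because $e_t$ moves slowly, even if the value functions do not.
Finally, we undo the weighting and discard large entries:
\begin{equation}\label{eq:W}
W_t^y(h,x)=\frac{G_t^y(h,x)}{\sqrt{\hq_{t,h}(x)}}\,\ind\Bigg\{\sum_{y'}\|G_t^{y'}(h,x)\|_x\le z^9\sqrt{\frac{\hq_{t,h}(x)}{M_t(x)}}\Bigg\}.
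\end{equation}
We write $W_t=\sum_yW_t^y$.

\subsection{Loss function with temporal-difference errors}\label{sec:loss}
Since the kernel is stationary, a transition observed at one step is a valid sample for all steps.
We pool these samples in
\begin{equation}\label{eq:Z}
\widetilde Z_t(x)=\frac{N_t(x,\cdot)-N_t(x)\Pb(x)}{M_t(x)},\qquad
Z_t=\widetilde Z_t\,\ind\Big\{M_t(x)\|\widetilde Z_t(x)\|_{x,*}^2\le\frac z\gamma\text{ for all }x\Big\}.
\end{equation}
For a function $f$, the product $\widetilde Z_t(x)\cdot f$ is the sum of the TD errors $f(o_h)-\Pb(x)\cdot f$ over the visits to $x$, divided by $M_t(x)$.
OMD receives the linear function $g_t$ defined by
\begin{align}
\TD_t^y(q)&=\sum_{h,x}q_h(x)\big(Z_t(x)+\Pb(x)-P_h^q(x)\big)\cdot W_t^y(h,x),\notag\\
g_t(q)&=\sum_y\mu^q(y)\,\frac{Y_t(y)-\TD_t^y(\hq_t)-\kb_t/X}{m_t(y)}+\sum_y\TD_t^y(q)+\lambda k(q).\label{eq:g}
\end{align}
The TD errors serve twice.
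In the first sum, they remove the bias that comes from normalizing $Y_t$ by estimated rather than true visit counts.
In the second sum, they charge the learner for its kernel, and their mean is nearly zero for a comparator that uses $\Pc$.
The bonus $\kb_t/X$ covers what is left of these biases.
The last term rewards cuts during the warm-up and penalizes them in the final epoch.

\section{Regret guarantee}\label{sec:guarantee}
\begin{theorem}\label{thm:main}
Under \eqref{eq:total}, with $\iota=\log(8SAHT)$, Algorithm~\ref{alg:main} satisfies
\[
\Reg_T\lesssim\sqrt{SAT}\,\iota+(SA\iota)^{c}
\]
for a universal constant $c$.
\end{theorem}
The minimax regret is therefore $\sqrt{SAT}$, up to one logarithmic factor, for all $T\ge\mathrm{poly}(S,A,\log H)$.
The proof gives $c=300$, since we chose the parameters to keep the error terms easy to check.
For losses in $[0,1]$ at every step, rescaling gives the leading term $\widetilde O(H\sqrt{SAT})$, a factor $\sqrt H$ below what the layered results give for a stationary MDP.

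\subsection{Proof sketch}
Fix a good epoch and let $\tau\le T'$ be its length.
Let $\qo\in\calQ$ be the occupancy measure of $\pio$ under $\Pc$, let $\muo=\mu^{\qo}$ and $\ko=k(\qo)$, and put
\[
w_t(y)=\frac{\muo(y)+\gamma U(y)}{m_t(y)},\qquad\calW=\E\sum_{t\le\tau}\kb_t\sum_yw_t(y).
\]
The weight $w_t(y)$ measures how much a bias at $y$ is magnified for the comparator.
Lemma~\ref{lem:decomposition} writes $\sum_{t\le\tau}r_t$ as the sum of
\begin{align*}
\text{(I)}&=\sum_{t\le\tau}\E_t[g_t(\hq_t)-g_t(\qo)],\\
\text{(II)}&=\sum_{t\le\tau}\sum_yw_t(y)\ip{e_t,\E_t[\hv_t^y]-G_t^y},\\
\text{(III)}&=\sum_{t\le\tau}\sum_y\Big(w_t(y)\big(\Delta_t(y)-\ip{e_t,\E_t[\hv_t^y]}+\ip{e_t,G_t^y}-\E_t[\TD_t^y(\hq_t)]\big)+\E_t[\TD_t^y(\qo)]\Big),\\
\text{(IV)}&=\sum_{t\le\tau}\sum_y(1-w_t(y))\big(\kb_t/X+\gamma U(y)\ell_t(y)\big),\\
\text{(V)}&=\sum_{t\le\tau}\big(r_t-\ip{\mu_t-\muo,\ell_t}-\lambda(k_t-\ko)\big).
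\end{align*}

Term (I) is the regret of OMD.
The regularizer has range $O(X\iota)$, and the law of total variance bounds the main part of the stability term by $O(\eta\iota)$ per episode.
This gives the leading term $\iota\sqrt{XT'}$.

Term (II) is the price of the delay, and term (III) collects the biases that the TD errors do not cancel.
Together they are $O(X\calW/z+\sqrt{T'})$.
Term (IV) comes from the bonus and contains $-\calW/(2X)$, which absorbs the part proportional to $\calW$.

Term (V) accounts for the losses after a cut.
Adding the five bounds gives the following guarantee.
\begin{lemma}\label{lem:epoch}
Conditionally on the history before a good epoch,
\[
\E\sum_{t\le\tau}\big(r_t-(5-\lambda)k_t-(2+\lambda)\ko\big)\lesssim\iota\sqrt{XT'}.
\]
\end{lemma}
In the final epoch, $\lambda=5$ removes the learner's cuts and leaves a cost of at most $7T\ko$ for those of the comparator.
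In the warm-up, $\lambda=-z^2$ turns the comparator's cuts into a negative regret that exceeds this cost.
The learner's own cuts during the warm-up are few because the counts grow.

\section{Conclusion}
Under a bound on the total loss, adversarial MDPs with an unknown stationary kernel and bandit feedback have the same leading regret term as contextual bandits, up to a logarithm.
Our guarantee holds in expectation, and its additive term is a polynomial of high degree.
Reducing that term toward the $S^2A$ of the stochastic case, proving a high-probability version, and removing $\log H$ altogether remain open.

\section*{AI use statement}
This paper and its proofs were produced by an AI system. They have not been independently verified.

\appendix
\section{Notation}\label{app:notation}
Except in Lemma~\ref{lem:good} and Appendix~\ref{app:main}, we work in one good epoch and condition on the history before it.
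Episodes and losses are numbered from the start of the epoch, and $\{t\le\tau\}\in\calF_t$.
For the analysis, we let the updates of the epoch continue after $\tau$, with zero losses once the adversary's sequence is exhausted.
All quantities are then defined for every $t\ge1$.

The constants hidden by $\lesssim$ in the lemmas do not depend on $c_0$.
We use $T^{1/4}\ge z^{37.5}$ and $z\ge c_0X^2\iota^2$ freely.
From \eqref{eq:parameters}, $\kb_t\ge T^{-1/2}$, and $T'\ge T/z$, we have
\begin{equation}\label{eq:facts1}
\sqrt{\theta\kb_t}\le z^2\kb_t,\qquad\theta\sqrt{k_t}\le z^{-10}\kb_t,\qquad\sqrt{\theta\gamma}\le z^{-10}\kb_t,\qquad\eta\iota\sqrt X\le z/\sqrt T.
\end{equation}
Since $0.9k(q)\le1$ on $\calQ$ and $U\le1/\xi$, \eqref{eq:entries} gives
\begin{equation}\label{eq:facts2}
\xi(x)m_t(x)\le\xi(x)M_t(x)\le\kb_t\le3,\qquad\kappa(x)m_t(x)\le3.
\end{equation}
Plausibility of $\Pc$ and $\hP_{t,h}$, and the definition \eqref{eq:W}, give
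\begin{equation}\label{eq:facts3}
\|\Pc(x)-\hP_{t,h}(x)\|_{x,*}^2\le4\theta\xi(x),\qquad\|e_t\|_*^2\le4\theta k_t,\qquad\sum_y\|W_t^y(h,x)\|_x\le\frac{z^9}{\sqrt{M_t(x)}}.
\end{equation}
We write $K(\pi)$ for the probability of a cut under $\Pc$ and $\pi$.

To separate the occupancy from the kernel, we rewrite \eqref{eq:g} as
\begin{align}
g_t(q)&=\sum_{h,x}q_h(x)f_t(h,x)-\sum_{h,x}q_h(x)\big(P_h^q(x)-\hP_{t,h}(x)\big)\cdot W_t(h,x),\label{eq:split}\\
f_t(h,x)&=\frac{Y_t(x)-\TD_t^x(\hq_t)-\kb_t/X}{m_t(x)}+\lambda\kappa(x)+\big(Z_t(x)+\Pb(x)-\hP_{t,h}(x)\big)\cdot W_t(h,x).\notag
\end{align}
The size of the loss and the length of the OMD step are the nonnegative numbers $F_t$ and $d_t$ given by
\begin{align*}
F_t^2&=\sum_{h,x}m_t(x)\hq_{t,h}(x)f_t(h,x)^2,\\
d_t^2&=\sum_{h,x}\frac{\big(\sqrt{\hq_{t+1,h}(x)}-\sqrt{\hq_{t,h}(x)}\big)^2}{m_t(x)}+\frac1\theta\sum_{h,x}\hq_{t+1,h}(x)\|\hP_{t+1,h}(x)-\hP_{t,h}(x)\|_{x,*}^2.
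\end{align*}

\section{Concentration Inequalities and High-Probability Events}
The following combines Bernstein's inequality with its empirical version \citep[Theorem~4]{maurer2009}.
\begin{lemma}\label{lem:bernstein}
Let $\bar p$ be the mean of $j$ independent Bernoulli variables with mean $p$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
|\bar p-p|\lesssim\sqrt{\min\{p,\bar p\}\log(2/\delta)/j}+\log(2/\delta)/j.
\]
\end{lemma}

\begin{lemma}\label{lem:good}
With probability at least $1-1/T$, every epoch is good.
\end{lemma}
\begin{proof}
The successors at the visits to $x$ are an initial segment of an i.i.d.\ sequence.
Apply Lemma~\ref{lem:bernstein} with a union bound over all edges and all sample sizes up to $HT$.
With probability at least $1-1/T$, we have $|\bar p(s')-P(s'\mid x)|\lesssim\sqrt{\bar p(s')\iota/n}+\iota/n$ in all epochs, where $n=n(x)\ge1$ and $\bar p(s')=n(x,s')/n$.

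If $\xi(x)=1$, then $\Pc(x)=\Pb(x)$.
Otherwise, an active edge has $\bar p(s')\ge B/n\ge\iota/n$, so it contributes $O(\iota/n)$ to $\|\Pc(x)-\Pb(x)\|_{x,*}^2$.
The inactive edges have total empirical probability at most $\kappa(x)$, and hence
\[
|\Pc(\bot\mid x)-\kappa(x)|\lesssim\sqrt{S\kappa(x)\iota/n}+S\iota/n.
\]
As $\kappa(x)\ge B/n\ge S\iota/n$, the outcome $\bot$ contributes $O(S\iota/n)$.
The total is $O(S\iota/n)$, which is at most $z/n=\theta\xi(x)$ for large $c_0$.
\end{proof}

\begin{lemma}\label{lem:clip}
Given $\calF_t$, the event $Z_t\ne\widetilde Z_t$ has probability at most $(XHT)^{-10}$.
\end{lemma}
\begin{proof}
The outcomes at the visits to $x$ are an initial segment of an i.i.d.\ sequence from $\Pc(x)$, and each is $\bot$ with probability at least $\xi(x)$.
Use Lemma~\ref{lem:bernstein} and a union bound over $x$, $o$, and sample sizes up to $H$.
Outside an event of the stated probability,
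\[
N_t(x)\lesssim\iota/\xi(x),\qquad|N_t(x,o)-N_t(x)\Pc(o\mid x)|\lesssim\sqrt{N_t(x)\Pc(o\mid x)\iota}+\iota.
\]
By \eqref{eq:entries} and \eqref{eq:relative}, this gives $\|N_t(x,\cdot)-N_t(x)\Pc(x)\|_{x,*}^2\lesssim S\iota^2/\xi(x)$.
Also $N_t(x)^2\|\Pc(x)-\Pb(x)\|_{x,*}^2\lesssim\theta\iota^2/\xi(x)$.
Since $\xi(x)M_t(x)\ge\gamma$, we obtain $M_t(x)\|\widetilde Z_t(x)\|_{x,*}^2\lesssim S\iota^2/\gamma$, which is below the threshold in \eqref{eq:Z} for large $c_0$.
\end{proof}

\section{Regret Analysis of Online Mirror Descent}
The function $\Psi$ is continuous and convex on $\calQ$: its first part is a sum of negative logarithms of concave functions, and its second part is a sum of perspectives of quadratics.
Every iterate has $\hq_{t,h}(x)>0$ on $\calI$.
Indeed, from a point with a zero coordinate, a step of size $\varepsilon$ toward a positive point of $\calQ$ lowers the first part by $\Omega(\varepsilon^\alpha)$ and raises the rest of the objective by $O(\varepsilon)$.
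Thus $\Psi$ is differentiable at the iterates.

\begin{lemma}\label{lem:bregman}
We have $D_\Psi(\hq_{t+1},\hq_t)\ge d_t^2/(3\iota)$ and $D_\Psi(\qo,\hq_1)\lesssim X\iota$.
\end{lemma}
\begin{proof}
The Bregman divergence of the second part of $\Psi$ is exactly the second part of $d_t^2$.
For the first part, fix $x$.
Write $q_h=\hq_{t,h}(x)$, $b_h=\hq_{t+1,h}(x)/q_h$, and $m=m_t(x)$.
Let $\Sigma$ and $\Sigma'$ be the arguments of the logarithm in \eqref{eq:Psi} at $\hq_t$ and $\hq_{t+1}$.
The divergence of this term equals
\[
\Big(\frac{\Sigma'}\Sigma-1-\log\frac{\Sigma'}\Sigma\Big)+\frac1\Sigma\sum_hq_h^\alpha\big(1-\alpha+\alpha b_h-b_h^\alpha\big),
\]
and the first bracket is nonnegative.
Since $\alpha\ge1/2$, the weighted AM--GM inequality gives $b^\alpha\le(2\alpha-1)b+2(1-\alpha)\sqrt b$, that is,
\[
1-\alpha+\alpha b-b^\alpha\ge(1-\alpha)(\sqrt b-1)^2.
\]
Moreover, $q_h^{\alpha-1}\ge m^{\alpha-1}$ and $\Sigma\le(H+1)^{1-\alpha}m^\alpha\le3m^\alpha$.
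The divergence is therefore at least $\sum_hq_h(\sqrt{b_h}-1)^2/(3\iota m)$, which proves the first claim.

By optimality of $\hq_1$, we have $D_\Psi(\qo,\hq_1)\le\Psi(\qo)-\Psi(\hq_1)$.
Lemma~\ref{lem:visits} below gives $\mu^q\le2U$ on $\calQ$, so the argument of each logarithm lies between $(\gamma U(x))^\alpha$ and $3(3U(x))^\alpha$.
The second part of $\Psi(q)$ lies in $[0,k(q)]$.
The difference is thus at most $X\log(9/\gamma)+2\lesssim X\iota$.
\end{proof}

The hypothesis of the next lemma is verified in Lemma~\ref{lem:moments}.
\begin{lemma}\label{lem:stability}
If $m_t(x)|f_t(h,x)|\le z^{22}T^{1/4}$ for all $t$ and $(h,x)$, then $d_t\lesssim\eta\iota(F_t+1)$ and
\[
\sum_{t\le\tau}\big(g_t(\hq_t)-g_t(\qo)\big)\lesssim\frac{X\iota}\eta+\eta\iota\sum_{t\le\tau}(F_t^2+1).
\]
\end{lemma}
\begin{proof}
For $a,b\ge0$, we have $|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$.
By the Cauchy--Schwarz inequality, the first sum in \eqref{eq:split} therefore contributes at most $2F_td_t+z^{22}T^{1/4}d_t^2$ to $g_t(\hq_t)-g_t(\hq_{t+1})$.
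The second sum vanishes at $\hq_t$.
At $\hq_{t+1}$, by \eqref{eq:facts3} and the triangle inequality, its absolute value is at most
\[
\sqrt\theta\,d_t\,z^9\Big(\sum_x\frac{\hmu_{t+1}(x)}{m_t(x)}\Big)^{1/2}\le\sqrt\theta\,d_t\,z^9(\sqrt X+d_t)\le d_t+d_t^2.
\]
By \eqref{eq:facts1}, $z^{22}T^{1/4}+1\le1/(6\eta\iota)$.
Lemma~\ref{lem:bregman} and the definition of $\hq_{t+1}$ now give
\[
\frac{d_t^2}{3\eta\iota}\le g_t(\hq_t)-g_t(\hq_{t+1})\le(2F_t+1)d_t+\frac{d_t^2}{6\eta\iota}.
\]
Hence $d_t\le6\eta\iota(2F_t+1)$ and $g_t(\hq_t)-g_t(\hq_{t+1})\le12\eta\iota(2F_t+1)^2$.
First-order optimality of $\hq_{t+1}$ gives $\eta(g_t(\hq_{t+1})-g_t(\qo))\le D_\Psi(\qo,\hq_t)-D_\Psi(\qo,\hq_{t+1})$.
Sum over $t$ and apply Lemma~\ref{lem:bregman}.
\end{proof}

\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:visits}
Under any policy and plausible kernels, the number $N(x)$ of visits to $x$ in the truncated trajectory satisfies $\E[N(x)]\le2U(x)$ and $\E[N(x)^2]\le4U(x)\E[N(x)]$.
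\end{lemma}
\begin{proof}
Each visit ends in a cut with probability at least $\xi(x)/2$, and the trajectory is feasible under $\Pb$.
Hence $\E[N(x)-j+1\mid N(x)\ge j]\le2U(x)$ for $j\ge1$.
The case $j=1$ gives the first claim.
The second follows from $N(x)^2\le2\sum_{j\ge1}(N(x)-j+1)\ind\{N(x)\ge j\}$.
\end{proof}

Let $\hE$ denote the expectation over a truncated trajectory drawn from $\hP_t$ and $\pi_t$.
The next lemma is where random truncation prevents the errors from compounding.
\begin{lemma}\label{lem:linear}
We have $k_t/2\le K(\pi_t)\le2k_t$, and for every $y$,
\[
|\mu_t(y)-\hmu_t(y)|\lesssim\sqrt{\theta k_tU(y)\hmu_t(y)},\qquad|\mu_t(y)-\hmu_t(y)-\ip{e_t,v_t^y}|\lesssim\theta\sqrt{k_t}\,U(y).
\]
\end{lemma}
\begin{proof}
Let $\zeta_h=\Pc(o_h\mid x_h)/\hP_{t,h}(o_h\mid x_h)-1$, with $\zeta_h=0$ after the cut, and let $R_h=\prod_{j<h}(1+\zeta_j)$.
Then $R_H$ is the likelihood ratio of the true law of the truncated trajectory to its law under $\hE$.
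Under $\hE$, the $\zeta_h$ are martingale differences.
By \eqref{eq:relative}, $|\zeta_h|\le4\sqrt\theta$.
By \eqref{eq:entries}, \eqref{eq:relative}, and \eqref{eq:facts3}, the conditional variance of $\zeta_h$ given the trajectory up to $x_h$ is at most
\[
4\theta\xi(x_h)/0.9\le5\theta\hP_{t,h}(\bot\mid x_h).
\]
The events $\{o_h=\bot\}$ are disjoint and have total probability at most $1.1k_t$, so $\hE(\sum_h\zeta_h)^2\lesssim\theta k_t$.

Put $\chi^2=\hE(R_H-1)^2$ and $\Xi=R_H-1-\sum_h\zeta_h=\sum_h(R_h-1)\zeta_h$.
By orthogonality,
\[
\hE[\Xi^2]\le5\theta\sum_h\hE\big[(R_h-1)^2\ind\{o_h=\bot\}\big].
\]
On $\{o_h=\bot\}$ we have $R_H=R_h(1+\zeta_h)$, so $(R_h-1)^2\lesssim(R_H-1)^2+\theta$.
Thus $\hE[\Xi^2]\lesssim\theta\chi^2+\theta^2k_t$, and consequently $\chi^2\lesssim\theta k_t+\theta\chi^2$.
Since $\chi$ is finite and $\theta$ is small,
\[
\chi^2\lesssim\theta k_t,\qquad\hE[\Xi^2]\lesssim\theta^2k_t.
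\]

The two probabilities of a cut differ by at most $\chi\sqrt{1.1k_t}\lesssim\sqrt\theta\,k_t$, which proves the first claim.
Next, $\mu_t(y)-\hmu_t(y)=\hE[(R_H-1)N(y)]$, and the Markov property gives
\[
\sum_h\hE[\zeta_hN(y)]=\sum_{h,x}\hq_{t,h}(x)\big(\Pc(x)-\hP_{t,h}(x)\big)\cdot V_{t,h+1}^y=\ip{e_t,v_t^y}.
\]
The other claims follow from the Cauchy--Schwarz inequality and $\hE[N(y)^2]\le4U(y)\hmu_t(y)\le8U(y)^2$.
\end{proof}

For a family of arrays $G=(G^y)_y$, define the nonnegative quadratic form $\Gamma(G)=\sum_y\|G^y\|^2+\|\sum_yG^y\|^2$.
\begin{lemma}\label{lem:values}
For every $t$, the following hold.
\begin{enumerate}
\item $\sum_y\|\hv_t^y\|\le\sqrt2z^3$ and $\sum_y\|G_t^y\|\le\sqrt2z^3$.
\item $\Gamma(G_t)\le4z^6$ and $\E[\Gamma(G_t)]\le40$.
\item $|\Delta_t(y)-\ip{e_t,\E_t[\hv_t^y]}|\lesssim\kb_t/z$ for every $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take real coefficients $b(y)$ and let $V_h=\sum_yb(y)V_{t,h}^y$.
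The Doob martingale of $\sum_yb(y)N(y)$ under $\hE$ has the increment $V_{h+1}(o_h)-\hP_{t,h}(x_h)\cdot V_{h+1}$ when $o_h$ is revealed.
By \eqref{eq:relative}, a variance under $\Pb(x)$ is at most twice the variance under $\hP_{t,h}(x)$.
Hence
\begin{equation}\label{eq:variance}
\Big\|\sum_yb(y)v_t^y\Big\|^2\le2\,\hE\Big(\sum_yb(y)N(y)\Big)^2,\qquad\text{and in particular}\quad\|v_t^y\|^2\le8U(y)\hmu_t(y).
\end{equation}
Since $\hmu_t+U/L\ge2\sqrt{\hmu_tU/L}$, we get $\|\hv_t^y\|\le\sqrt{2L}\,|Y_t(y)|$.
This proves the first statement, and shows that $\Gamma(\hv_t)$ and $\Gamma(G_t)$ are at most $4L=4z^6$.

We have $\E_t[\hv_t^y]=a(y)\ell_t(y)v_t^y$ with $a=\mu_t/(\hmu_t+U/L)$.
By Lemma~\ref{lem:linear},
\begin{equation}\label{eq:a}
\Big|1-a(y)-\frac{U(y)/L}{\hmu_t(y)+U(y)/L}\Big|\lesssim\sqrt{\theta L}\le z^{-3},
\end{equation}
so $0\le a(y)\le2$.
Trajectories under $\hE$ are feasible under $P$.
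Therefore \eqref{eq:total} and \eqref{eq:variance} give $\Gamma(\E_t[\hv_t])\le16$.
Split $G_t$ into the average of the $\E_u[\hv_u]$ and the average of the martingale differences $\hv_u-\E_u[\hv_u]$.
Convexity for the former and orthogonality for the latter give $\E[\Gamma(G_t)]\le2\cdot16+2\cdot L\cdot4L/L^2=40$.

Finally,
\[
\Delta_t(y)-\ip{e_t,\E_t[\hv_t^y]}=\ell_t(y)\big(\mu_t(y)-\hmu_t(y)-\ip{e_t,v_t^y}\big)+(1-a(y))\ell_t(y)\ip{e_t,v_t^y}.
\]
The first term is $O(\theta\sqrt{k_t})$ by Lemma~\ref{lem:linear} and \eqref{eq:U}.
For the second, \eqref{eq:U} and \eqref{eq:variance} give $|\ell_t(y)|\,\|v_t^y\|\le\sqrt{8\hmu_t(y)/U(y)}\le4$, and
\[
\frac{U/L}{\hmu_t+U/L}\sqrt{\frac{\hmu_t}U}\le\frac1{2\sqrt L}\le z^{-3}.
\]
By \eqref{eq:a} and \eqref{eq:facts3}, the second term is $O(z^{-3}\sqrt{\theta k_t})$.
Now apply \eqref{eq:facts1}.
\end{proof}

\begin{lemma}\label{lem:Z}
Let $\beta_t(x)=\E_t[Z_t(x)]-(\Pc(x)-\Pb(x))$. Then $\sqrt{M_t(x)}\,\|\beta_t(x)\|_{x,*}\lesssim z^{-10}\kb_t$.
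Moreover, for all $\calF_t$-measurable functions $\phi_x$ on $\calO(x)$,
\[
\E_t\Big(\sum_xZ_t(x)\cdot\phi_x\Big)^2\lesssim\big(1+z^{14}\sqrt{k_t}\big)\sum_x\frac{\|\phi_x\|_x^2}{M_t(x)}.
\]
\end{lemma}
\begin{proof}
We omit the argument $x$ where possible.
We have $\E_t[\widetilde Z_t]=(\mu_t/M_t)(\Pc-\Pb)$.
By Lemma~\ref{lem:linear} and $U\le1/\xi$, we have $|\mu_t-M_t|\lesssim\gamma/\xi+\sqrt{\theta k_t\hmu_t/\xi}$.
Thus
\[
\sqrt{M_t}\,\|\E_t[\widetilde Z_t]-(\Pc-\Pb)\|_{x,*}\le\frac{|\mu_t-M_t|}{\sqrt{M_t}}\sqrt{\theta\xi}\lesssim\sqrt{\theta\gamma}+\theta\sqrt{k_t}\lesssim z^{-10}\kb_t.
\]
By \eqref{eq:entries}, each visit adds a vector of norm at most $\sqrt{2/\xi}$ to the numerator of $\widetilde Z_t$.
Hence $\sqrt{M_t}\|\widetilde Z_t\|_{x,*}\le H\sqrt{2/\gamma}\le H\sqrt{2T}$ always.
By Lemma~\ref{lem:clip}, replacing $\widetilde Z_t$ with $Z_t$ adds at most $T^{-2}$ to the bound above.
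This proves the first claim.

For the second claim, it suffices to treat $\widetilde Z_t$, since $Z_t$ is either $\widetilde Z_t$ or zero.
With $h$ ranging over the truncated trajectory,
\[
\sum_x\widetilde Z_t(x)\cdot\phi_x=\sum_h\frac{\phi_{x_h}(o_h)-\Pc(x_h)\cdot\phi_{x_h}}{M_t(x_h)}+\sum_x\frac{N_t(x)}{M_t(x)}(\Pc(x)-\Pb(x))\cdot\phi_x.
\]
The first sum is a martingale with second moment at most $1.1\sum_x\mu_t\|\phi_x\|_x^2/M_t^2$.
By Lemma~\ref{lem:visits}, the second moment of the second sum is at most $X\sum_x4U\mu_t\theta\xi\|\phi_x\|_x^2/M_t^2$, and $4XU\theta\xi\le1$.
Finally, Lemma~\ref{lem:linear} and $M_t\ge2\sqrt{\hmu_t\gamma/\xi}$ give $\mu_t/M_t\lesssim1+\sqrt{\theta k_t/\gamma}=1+z^{14}\sqrt{k_t}$.
\end{proof}

\begin{lemma}\label{lem:moments}
We have $m_t(x)|f_t(h,x)|\le z^{22}T^{1/4}$ and $\E_t[F_t^2]\lesssim1+\Gamma(G_t)+z^{20}\sqrt{k_t}$.
\end{lemma}
\begin{proof}
By \eqref{eq:Z}, plausibility, \eqref{eq:facts2}, and \eqref{eq:facts3},
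\begin{align}
M_t(x)\sum_y|Z_t(x)\cdot W_t^y(h,x)|&\le z^9\sqrt{z/\gamma}=z^{21.5}T^{1/4},\notag\\
M_t(x)\sum_y\big|(\Pb(x)-\hP_{t,h}(x))\cdot W_t^y(h,x)\big|&\le z^9\sqrt{3\theta}\le1/z.\label{eq:small}
\end{align}
It follows that $|\TD_t^y(\hq_t)|\le2Xz^{21.5}T^{1/4}$.
Together with $|Y_t|\le1$, $\kb_t\le3$, and $|\lambda|\kappa m_t\le3z^2$, this proves the first claim.

For the second claim, we bound the contribution of each summand of $f_t$ to $\E_t[F_t^2]$, using $\hmu_t\le m_t\le M_t$.
The summands $Y_t/m_t$ and $\kb_t/(Xm_t)$ contribute $O(1)$.
By \eqref{eq:small}, so do the terms containing $\Pb-\hP_{t,h}$, including those inside $\TD_t^y(\hq_t)$.
The summand $\lambda\kappa$ contributes at most $3z^4k_t$.
What remains is at most
\[
\sum_y\E_t\Big(\sum_xZ_t(x)\cdot\sum_h\hq_{t,h}(x)W_t^y(h,x)\Big)^2+\sum_{h,x}m_t(x)\hq_{t,h}(x)\,\E_t\big(Z_t(x)\cdot W_t(h,x)\big)^2.
\]
By \eqref{eq:W} and the Cauchy--Schwarz inequality,
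\[
\Big\|\sum_h\hq_{t,h}(x)W_t^y(h,x)\Big\|_x^2\le\hmu_t(x)\sum_h\|G_t^y(h,x)\|_x^2,\qquad\hq_{t,h}(x)\|W_t(h,x)\|_x^2\le\Big\|\sum_yG_t^y(h,x)\Big\|_x^2.
\]
Lemma~\ref{lem:Z} therefore bounds the remaining terms by $O((1+z^{14}\sqrt{k_t})\Gamma(G_t))$.
We conclude with $\Gamma(G_t)\le4z^6$.
\end{proof}

\begin{lemma}\label{lem:motion}
For $u<t\le u+L$ and every $y$,
\[
\E_u\|w_u(y)e_u-w_t(y)e_t\|_*\lesssim z^{-4}w_u(y)\kb_u.
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:values} and~\ref{lem:moments}, we have $F_j\le\sqrt Xz^{22}T^{1/4}$ and $\E_j[F_j^2]\lesssim z^{20}$ for every $j$.
Lemma~\ref{lem:stability} and \eqref{eq:facts1} give
\[
d_j\lesssim z^{23}T^{-1/4}\le z^{-14},\qquad\E_j[d_j]\lesssim z^{11}T^{-1/2}.
\]
The triangle inequality gives $|\sqrt{m_{j+1}(y)}-\sqrt{m_j(y)}|\le d_j\sqrt{m_j(y)}$.
Over at most $L=z^6$ episodes, we obtain $|w_t(y)/w_u(y)-1|\lesssim z^{-8}$.

Next, in each entry $(h,x)$,
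\[
e_{j+1}-e_j=\big(\sqrt{\hq_{j+1}}-\sqrt{\hq_j}\big)(\Pc-\hP_j)+\sqrt{\hq_{j+1}}\,(\hP_j-\hP_{j+1}).
\]
By \eqref{eq:facts2} and \eqref{eq:facts3}, the squared norms of these two arrays are at most $12\theta d_j^2$ and $\theta d_j^2$.
Therefore
\[
\E_u\|w_u(y)e_u-w_t(y)e_t\|_*\lesssim w_u(y)\Big(z^{-8}\sqrt{\theta k_u}+L\sqrt\theta\,z^{11}T^{-1/2}\Big).
\]
The first term in the bracket is at most $z^{-6}\kb_u$, and the second is at most $z^{19}T^{-1/4}\kb_u\le z^{-4}\kb_u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Regret decomposition}
\begin{lemma}\label{lem:decomposition}
We have $\sum_{t\le\tau}r_t=\textup{(I)}+\textup{(II)}+\textup{(III)}+\textup{(IV)}+\textup{(V)}$.
\end{lemma}
\begin{proof}
We have $\E_t[Y_t]=m_t\ell_t-\gamma U\ell_t+\Delta_t$ and $(\hmu_t-\muo)/m_t=1-w_t$.
Writing $a_t(y)=\E_t[\TD_t^y(\hq_t)]$, we obtain from \eqref{eq:g}
\begin{align*}
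\E_t[g_t(\hq_t)-g_t(\qo)]&=\ip{\hmu_t-\muo,\ell_t}+\sum_y(1-w_t(y))\big(\Delta_t(y)-a_t(y)-\gamma U(y)\ell_t(y)-\kb_t/X\big)\\
&\quad+\sum_y\big(a_t(y)-\E_t[\TD_t^y(\qo)]\big)+\lambda(k_t-\ko).
\end{align*}
The $t$-th summands of (II) and (III) add up to $\sum_y\big(w_t(y)(\Delta_t(y)-a_t(y))+\E_t[\TD_t^y(\qo)]\big)$.
Hence the $t$-th summands of (I)--(IV) add up to
\[
\ip{\hmu_t-\muo,\ell_t}+\sum_y\Delta_t(y)+\lambda(k_t-\ko)=\ip{\mu_t-\muo,\ell_t}+\lambda(k_t-\ko).
\]
Adding the summand of (V) gives $r_t$.
\end{proof}

\subsection{Bounding term (I)}
\begin{lemma}\label{lem:I}
We have $\E[\textup{(I)}]\le O(\iota\sqrt{XT'})+\E\sum_{t\le\tau}\kb_t$.
\end{lemma}
\begin{proof}
Since $\{t\le\tau\}\in\calF_t$ and $\tau\le T'$, Lemmas~\ref{lem:stability}, \ref{lem:values}, and~\ref{lem:moments} give
\[
\E[\text{(I)}]\lesssim\frac{X\iota}\eta+\eta\iota T'+\eta\iota z^{20}\,\E\sum_{t\le\tau}\sqrt{k_t}.
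\]
Each of the first two terms equals $\iota\sqrt{XT'}$.
For the third, $\eta\iota z^{20}\sqrt{k_t}\le z^{21}T^{-1/4}\kb_t\le\kb_t/z$.
\end{proof}

\subsection{Bounding term (II)}
\begin{lemma}\label{lem:II}
We have $\E[\textup{(II)}]\lesssim\calW/z+\sqrt{T'}$.
\end{lemma}
\begin{proof}
Fix $y$.
As $w_t$ and $e_t$ are $\calF_t$-measurable, we may replace $\E_t[\hv_t^y]$ with $\hv_t^y$ under the expectation.
By \eqref{eq:delivery},
\begin{align*}
\sum_{t\le\tau}w_t(y)\ip{e_t,\hv_t^y-G_t^y}&=\sum_{u\le\tau}\frac1L\sum_{t=u+1}^{u+L}\ip{w_u(y)e_u-w_t(y)e_t,\hv_u^y}\\
&\quad+\sum_{u\le\tau}\frac1L\sum_{t=u+1}^{u+L}\ind\{t>\tau\}w_t(y)\ip{e_t,\hv_u^y}.
\end{align*}
Since $\|\hv_u^y\|\le\sqrt2z^3$ always, Lemma~\ref{lem:motion} bounds the expectation of the first sum by $O(z^{-1}\E\sum_{u\le\tau}w_u(y)\kb_u)$.
At most $L$ values of $u$ contribute to the second sum.
By Lemma~\ref{lem:visits}, $w_t(y)\le3/\gamma$, so that sum is $O(L\gamma^{-1}\sqrt\theta z^3)=O(z^{35}T^{1/4})$.
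Sum over $y$ and use $Xz^{35}T^{1/4}\le\sqrt{T/z}\le\sqrt{T'}$.
\end{proof}

\subsection{Bounding term (III)}
\begin{lemma}\label{lem:III}
We have $\E[\textup{(III)}]\lesssim X\calW/z$.
\end{lemma}
\begin{proof}
For every $\calF_t$-measurable $q\in\calQ$,
\[
\E_t[\TD_t^y(q)]=\sum_{h,x}q_h(x)\big(\Pc(x)-P_h^q(x)+\beta_t(x)\big)\cdot W_t^y(h,x).
\]
By Lemma~\ref{lem:Z} and \eqref{eq:facts3}, the terms with $\beta_t$ satisfy
\begin{equation}\label{eq:beta}
\sum_y\sum_{h,x}q_h(x)|\beta_t(x)\cdot W_t^y(h,x)|\lesssim\frac{\kb_t}z\sum_x\frac{\mu^q(x)}{M_t(x)}.
\end{equation}
The kernel of $\qo$ is $\Pc$, and $\muo/M_t\le w_t$.
Hence $\sum_y\E_t[\TD_t^y(\qo)]\lesssim(\kb_t/z)\sum_xw_t(x)$.

For $q=\hq_t$, the right-hand side of \eqref{eq:beta} is at most $X\kb_t/z$.
The rest of $\E_t[\TD_t^y(\hq_t)]$ is $\ip{e_t-e_t',G_t^y}$, where $e_t'$ is the restriction of $e_t$ to the entries discarded in \eqref{eq:W}.
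On those entries, $\hq_{t,h}(x)\le z^{-18}M_t(x)(\sum_{y'}\|G_t^{y'}(h,x)\|_x)^2$.
By \eqref{eq:facts2}, \eqref{eq:facts3}, Minkowski's inequality, and Lemma~\ref{lem:values},
\[
\|e_t'\|_*^2\le4\theta z^{-18}\kb_t\Big(\sum_{y'}\|G_t^{y'}\|\Big)^2\le8\theta z^{-12}\kb_t.
\]
Thus $|\ip{e_t',G_t^y}|\lesssim z^{-3}\sqrt{\theta\kb_t}\le\kb_t/z$, and so $|\ip{e_t,G_t^y}-\E_t[\TD_t^y(\hq_t)]|\lesssim X\kb_t/z$.
The third statement of Lemma~\ref{lem:values} bounds the remaining part of (III).
\end{proof}

\subsection{Bounding terms (IV) and (V)}
\begin{lemma}\label{lem:IV}
We have $\E[\textup{(IV)}]\le2\E\sum_{t\le\tau}\kb_t-\calW/(2X)$ and $\textup{(V)}\le\sum_{t\le\tau}((2-\lambda)k_t+(2+\lambda)\ko)$.
\end{lemma}
\begin{proof}
By \eqref{eq:U}, $|\gamma U(y)\ell_t(y)|\le\gamma\le\kb_t/(2X)$, which gives the first claim.
By \eqref{eq:total}, the loss after a cut is at most one in absolute value.
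Hence $r_t-\ip{\mu_t-\muo,\ell_t}\le K(\pi_t)+K(\pio)\le2k_t+2\ko$ by Lemma~\ref{lem:linear} and \eqref{eq:relative}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Combine Lemmas~\ref{lem:decomposition}--\ref{lem:IV}.
The coefficient of $\calW$ is $O(X/z)-1/(2X)$, which is negative for large $c_0$.
The terms with $\kb_t$ add up to $3\sum_{t\le\tau}\kb_t\le3\sum_{t\le\tau}k_t+3\sqrt{T'}$.
\end{proof}

\subsection{Proof of the main theorem}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T<z^{150}$, then $\Reg_T\le2T\lesssim(X\iota)^{300}$.
Assume now that $T\ge z^{150}$, and number the episodes globally.
Let $\xi_t$ be the function $\xi$ of the epoch containing episode $t$, and define
\[
\omega_t(\pi)=\E^\pi\Big[1-\prod_{h<H}(1-\xi_t(x_h))\Big],
\]
where $\E^\pi$ is over an untruncated trajectory under $P$ and $\pi$.
This is the probability that some coin shows heads.
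Counts only grow, so $\omega_t(\pi)$ is nonincreasing in $t$.

We first compare $\omega_t$ with the quantities in Lemma~\ref{lem:epoch}.
A head forces a cut, so $\omega_t(\pi)\le K(\pi)$.
If $\mu$ gives the expected visit counts of $\pi$ under $\Pc$, then $\ip{\mu,\xi_t}$ is the probability of a cut at a step whose coin shows heads, and hence $\ip{\mu,\xi_t}\le\omega_t(\pi)$.
In a good epoch, \eqref{eq:entries}, \eqref{eq:relative}, and Lemma~\ref{lem:linear} therefore give
\[
\omega_t(\pio)/2\le\ko\le2S\omega_t(\pio),\qquad k_t\le2K(\pi_t)\le5S\omega_t(\pi_t).
\]
By Lemma~\ref{lem:epoch}, the conditional expectation of the sum of
\[
r_t+\frac{z^2}4\omega_t(\pio)-10Sz^2\omega_t(\pi_t)
\]
over a good warm-up epoch is at most $O(\iota\sqrt{XT_0})$.
That of the sum of $r_t-14S\omega_t(\pio)$ over a good final epoch is at most $O(\iota\sqrt{XT})$.
Each of these summands is at most $2+z^2$, so by Lemma~\ref{lem:good} the epochs that are not good add at most $2+z^2$ in expectation.

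Every warm-up epoch but the last doubles some count or makes it positive.
Their number is thus $O(X\iota)$, and $X\iota\cdot\iota\sqrt{XT_0}\lesssim\iota\sqrt{XT}$ by the choice of $z$.
Summing over the epochs,
\[
\Reg_T\le O(\iota\sqrt{XT})+\E\Big[14S\sum_{t>T_0}\omega_t(\pio)-\frac{z^2}4\sum_{t\le T_0}\omega_t(\pio)\Big]+10Sz^2\,\E\sum_{t\le T_0}\omega_t(\pi_t).
\]
The bracket is nonpositive, since $\omega_t(\pio)$ is nonincreasing and $z^2T_0/4\ge zT/4\ge14ST$.

It remains to bound the last sum.
Let $n_j(x)$ be the count before epoch $j$, and let $\nu_j(x)$ be the number of visits to $x$ in warm-up epoch $j$, excluding its last episode.
By the stopping rule, $\nu_j(x)<\max\{n_j(x),1\}$.
In particular, $\nu_j(x)=0$ if $n_j(x)=0$.
Since $b\le\log_2(1+b)$ on $[0,1]$,
\[
\sum_j\frac{\nu_j(x)}{\max\{n_j(x),1\}}\le\sum_{j:\,n_j(x)\ge1}\log_2\frac{n_{j+1}(x)}{n_j(x)}\le\log_2(HT).
\]
The quantity $\omega_t(\pi_t)$ is the conditional mean of $1-\prod_h(1-\xi_t(x_h))$ on the trajectory of episode $t$.
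Bound this variable by one in the last episode of each epoch, and by $\sum_h\xi_t(x_h)$ in the others.
As $\xi(x)\le2B/\max\{n(x),1\}$, we obtain
\[
\E\sum_{t\le T_0}\omega_t(\pi_t)\le O(X\iota)+2BX\log_2(HT)\lesssim BX\iota.
\]
Its contribution to the regret is $O(Sz^2BX\iota)=O(SX\iota\sqrt T/z)=O(\sqrt T)$.
Therefore $\Reg_T\lesssim\iota\sqrt{XT}=\iota\sqrt{SAT}$.
\end{proof}

\end{document}
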